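# A SHORT PROOF OF THE SAMPLE COMPLEXITY OF PREFERENCE-BASED VALUE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the $\mathcal O(\varepsilon^{-2})$ sample complexity theorem of Kang & Oh (2026) for Preference-based Value Optimization (PVO), an algorithm for offline preference-based reinforcement learning (PbRL). The original proof controls the transition model and the value alignment loss separately, using two imported maximum likelihood theorems and two martingale inequalities. We give a short proof that needs none of these results. It treats the transition model and the value function as a single estimator and assigns each candidate a *joint score*. The algorithm's output has a large score because the transition error cancels, while the AM–GM inequality shows that an inaccurate value function has a small expected score. No error bound for the transition model is derived, and the only tail bound used is Markov's inequality. The proof recovers the full theorem with explicit constants, including the case where the two datasets share samples.

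## 1 INTRODUCTION

In offline PbRL, a learner must find a good policy from logged trajectories and binary comparisons between them. PVO (Kang & Oh, 2026) does so with three unconstrained minimizations. It fits a reward model and a transition model by maximum likelihood, and then fits a value function by least squares. The main theorem of that paper states that the resulting greedy policy is $\varepsilon$-optimal after $\mathcal O(\varepsilon^{-2})$ samples.

The difficulty is that the least squares loss contains a transition model fitted on the same trajectories. Kang & Oh bound the population error of this model and transfer the bound back to the sample. They then compare the losses under the fitted and true transitions in both directions, and apply Freedman's inequality in both directions. In total, the argument uses five lemmas of their own (C.1–C.3, D.2, D.5) and four imported probabilistic results.

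We observe that the transition error does not have to be estimated. Each observed transition supplies a variable of mean at most one: the square root of the likelihood ratio, inflated by the squared model error. We take a geometric mean of these variables and a factor that penalizes the value error. At the output of PVO, the inflation pays for the error that the transition model introduces into least squares. Moreover, a geometric mean is at most an arithmetic mean, so the dependence among the factors plays no role. Our contributions are the following:

- **One score for two estimators.** A single union bound over transition–value pairs replaces the transition guarantee, its transfer to the sample, and the two-sided concentration of the loss (Lemma A.1).

- **A self-contained proof.** We prove the whole theorem, including the reward guarantee, from the Markov, Cauchy–Schwarz and AM–GM inequalities, together with Maclaurin's inequality when samples are shared. There are no martingales or variance calculations.

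- **Shared samples.** The setting of Kang & Oh allows the datasets to overlap, whereas their Lemma D.2 treats the fitted reward as fixed. Our proof accounts for this dependence.

### 1.1 RELATED WORK

**Offline PbRL Theory.** Zhan et al. (2024) and Kang & Oh (2025) analyze pessimistic algorithms under single-policy coverage. Ren & Xie (2026) analyze a pessimistic actor–critic method under Bellman completeness. These results concern other algorithms, and the only earlier proof we know for PVO is that of Kang & Oh (2026). We keep two of its deterministic ideas: comparing the fitted value function with $Q^\star$, and bounding suboptimality by the error of the induced reward. The telescoping behind the latter also appears in Xie & Jiang (2020). What we replace is the statistical argument.

**Exponential Moment Methods.** Applying Markov's inequality to a product and taking a union bound is the Cramér–Chernoff method for empirical risk minimization (see van Erven et al., 2015). Its use with square roots of likelihood ratios is classical (Barron & Cover, 1991; Zhang, 2006) and is familiar in reinforcement learning (Agarwal et al., 2020). The closest technique is that of Agarwal & Zhang (2022), whose posterior sampling algorithm places a transition log-likelihood and a squared reward error in one exponent. In PVO the fits are sequential and the second depends on the first, so our score is a device of the analysis only.

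## 2 PRELIMINARIES

**Markov Decision Processes.** Let $(\mathcal S,\mathcal A,H,P^\star,r^\star)$ be an episodic MDP with initial state $s_1$. A trajectory $\tau$ consists of $H$ transitions $(s_h,a_h,s_{h+1})$. For a reward function $g=\{g_h\}_{h=1}^H$, write $g(\tau)=\sum_h g_h(s_h,a_h)$. The value of a policy is $V_1^\pi=\mathbb E_\pi[r^\star(\tau)]$, and its action value function is $Q^\pi$. We write $Q^\star$ for the optimal action value function and $\pi^\star$ for its greedy policy.

**Function Approximation.** The learner has finite classes $\mathcal R$, $\mathcal P=\mathcal P_1\times\dots\times\mathcal P_H$ and $\mathcal F$ of rewards, transition densities and action value functions. For $f\in\mathcal F$, let $\pi_f$ be the greedy policy, $V_{h,f}(s)=\max_a f_h(s,a)$, and $V_{H+1,f}=0$. Put $\Pi_{\mathcal F}=\{\pi_f:f\in\mathcal F\}$.

**Offline Preference-based Reinforcement Learning.** A *pair* $z=(\tau^0,\tau^1)$ consists of two independent trajectories of a reference policy $\mu$. Its label $y\in\{0,1\}$ has law $p_{r^\star}(\cdot\mid z)$, where

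$$p_r(y\mid z)=\Phi\big((2y-1)(r(\tau^1)-r(\tau^0))\big).$$

The link $\Phi:\mathbb R\to[0,1]$ is increasing, with $\Phi(-x)=1-\Phi(x)$. It satisfies $\Phi'\ge1/\kappa$ on an interval containing all return differences of rewards in $\mathcal R$.

The dataset $\mathcal D_{\rm PF}$ contains $M$ i.i.d. labeled pairs, and $\mathcal D_{\rm TJ}$ contains $N$ i.i.d. unlabeled pairs. The datasets may have any number $K\ge0$ of pairs in common, at positions fixed in advance, and are otherwise independent.

**Additional Notations.** We write $\mathbb E$ for the population mean and $\mathbb E_{\rm PF}$, $\mathbb E_{\rm TJ}$ for averages over the datasets. The corresponding $L^2$ seminorms are $\|\cdot\|$, $\|\cdot\|_{\rm PF}$ and $\|\cdot\|_{\rm TJ}$. For any reward function $g$, define

$$\Delta_g(z)=g(\tau^0)-g(\tau^1),\qquad e_g=\Delta_g-\Delta_{r^\star}.$$

Let $\mathrm{TV}(p,q)=\frac12\int|p-q|$. We use the bounds

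$$\exp(-x)\le1-x/2,\qquad \exp(x)\le1+2x\qquad(0\le x\le1),\tag{1}$$

which follow from convexity by checking the endpoints.

## 3 ALGORITHM

We recall the algorithm of Kang & Oh (2026).

**Definition 1** (Induced Reward). *For $f\in\mathcal F$ and $P\in\mathcal P$, let*

$$r^P_{h,f}(s,a)=f_h(s,a)-\mathbb E_{s'\sim P_h(\cdot\mid s,a)}[V_{h+1,f}(s')],$$

*and let $u_f^P=e_{r_f^P}$ be its error on pairs. We omit the superscript when $P=P^\star$.*

The Bellman optimality equation says that $r_{Q^\star}=r^\star$, so $u_{Q^\star}=0$.

---

**Algorithm 1** PVO (Kang & Oh, 2026)

1. Choose $\hat r\in\mathcal R$ maximizing the likelihood of the labels in $\mathcal D_{\rm PF}$.
2. Choose $\hat P\in\mathcal P$ maximizing the likelihood of the transitions in $\mathcal D_{\rm TJ}$.
3. Choose $\hat f\in\mathcal F$ minimizing the value alignment loss $\|\Delta_{r_f^{\hat P}}-\Delta_{\hat r}\|_{\rm TJ}^2$.
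4. Return $\hat\pi=\pi_{\hat f}$.

---

Ties in Line 1 are broken by a fixed ordering of $\mathcal R$ (see Appendix C), and ties in Lines 2 and 3 arbitrarily. Writing $\hat e=e_{\hat r}$, the loss in Line 3 equals $\|u_f^{\hat P}-\hat e\|_{\rm TJ}^2$.

## 4 THEORETICAL ANALYSIS

The assumptions and the coverage coefficient are those of Kang & Oh (2026).

**Assumption 1** (Rewards). *$r^\star\in\mathcal R$, and $|r(\tau)|\le R_{\max}$ for all $r\in\mathcal R$ and all $\tau$.*

**Assumption 2** (Transitions). *$P^\star\in\mathcal P$.*

**Assumption 3** (Values). *$\mathcal F$ contains $Q^\pi$ for every policy $\pi$, and its members are bounded in absolute value by $V_{\max}$.*

Of the inclusions in Assumption 3, we use only $Q^\star\in\mathcal F$.

**Definition 2** (Uniform Concentrability). *$\mathcal C_\mu(\mathcal F)$ is the least constant such that*

$$\big|\mathbb E_{\tau^0\sim\pi,\tau^1\sim\mu}[u_f]\big|\le\mathcal C_\mu(\mathcal F)\,\|u_f\|\qquad\text{for all }\pi\in\Pi_{\mathcal F},\ f\in\mathcal F.$$

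Let $\rho=\sup_{r\in\mathcal R,\,z}|e_r(z)|\le4R_{\max}$ be the range of the reward errors.

**Theorem 4.1** (Sample complexity of PVO). *Under Assumptions 1–3, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$V_1^{\pi^\star}-V_1^{\hat\pi}\le8\,\mathcal C_\mu(\mathcal F)\sqrt{\frac{16\kappa^2\log(3|\mathcal R|/\delta)}{M}+\frac{64H^2V_{\max}^2\log(3|\mathcal P||\mathcal F|/\delta)+\rho^2\log(3/\delta)}{N}}.\tag{2}$$

*In particular, with the normalization $\rho=\mathcal O(HV_{\max})$, the policy $\hat\pi$ is $\varepsilon$-optimal with*

$$M=\mathcal O\Big(\frac{\mathcal C_\mu(\mathcal F)^2\kappa^2\log(|\mathcal R|/\delta)}{\varepsilon^2}\Big),\qquad N=\mathcal O\Big(\frac{\mathcal C_\mu(\mathcal F)^2H^2V_{\max}^2\log(|\mathcal P||\mathcal F|/\delta)}{\varepsilon^2}\Big).$$

Since $\log(|\mathcal P||\mathcal F|/\delta)\le\log(|\mathcal P|H/\delta)+\log(|\mathcal F|/\delta)$, this gives Theorem 4.1 of Kang & Oh (2026) with no loss in any parameter. The normalization is implicit in their work: the proof of their Lemma D.2 bounds $|\Delta_{r_f}-\Delta_{\hat r}|$ by $2HV_{\max}$, and at $f=Q^\star$ this quantity is $|\hat e|$. Appendix C shows that the stated sample sizes can fail without it, while (2) holds in every case. The proof of the theorem occupies Appendices A and B.

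## REFERENCES

A. Agarwal, S. Kakade, A. Krishnamurthy, and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.

A. Agarwal and T. Zhang. Model-based RL with optimistic posterior sampling: Structural conditions and sample complexity. *NeurIPS*, 2022.

A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 1991.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

H. Kang and M. Oh. Adversarial policy optimization for offline preference-based reinforcement learning. *ICLR*, 2025.

H. Kang and M. Oh. Offline preference-based value optimization. *ICLR*, 2026.

X. Ren and T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.

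A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid, and R. C. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.

T. Xie and N. Jiang. $Q^\star$ approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*, 2020.

W. Zhan, M. Uehara, N. Kallus, J. D. Lee, and W. Sun. Provable offline preference-based reinforcement learning. *ICLR*, 2024.

T. Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

## A DETAILED PROOFS

*Proof of Theorem 4.1.* For any $f\in\mathcal F$ and policy $\pi$, telescoping gives

$$\mathbb E_\pi[r_f(\tau)]=V_{1,f}(s_1)-\sum_{h=1}^H\mathbb E_\pi\big[V_{h,f}(s_h)-f_h(s_h,a_h)\big].$$

Each summand is nonnegative and vanishes for $\pi=\pi_f$, so $\pi_f$ is optimal for the reward $r_f$. As $\hat\pi,\pi^\star\in\Pi_{\mathcal F}$, it follows that

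$$
\begin{aligned}
V_1^{\pi^\star}-V_1^{\hat\pi}
&\le\mathbb E_{\hat\pi}[(r_{\hat f}-r^\star)(\tau)]-\mathbb E_{\pi^\star}[(r_{\hat f}-r^\star)(\tau)]\\
&=\mathbb E_{\tau^0\sim\hat\pi,\tau^1\sim\mu}[u_{\hat f}]-\mathbb E_{\tau^0\sim\pi^\star,\tau^1\sim\mu}[u_{\hat f}]
\ \le\ 2\,\mathcal C_\mu(\mathcal F)\,\|u_{\hat f}\|.
\end{aligned}
$$

Lemmas A.1 and A.2, with $\delta/3$ in place of $\delta$, now give (2). The sample sizes follow by making each fraction in (2) at most $\varepsilon^2/(128\,\mathcal C_\mu(\mathcal F)^2)$. The factor $3$ in the logarithms is absorbed by the constants, except when $|\mathcal R|=1$ or $|\mathcal F|=1$, in which case the corresponding error is zero. $\square$

**Lemma A.1** (Joint Score). *With probability at least $1-\delta$, however $\hat r$ depends on the data,*

$$\|u_{\hat f}\|^2\le16\|\hat e\|_{\rm TJ}^2+\frac{1024H^2V_{\max}^2\log(|\mathcal P||\mathcal F|/\delta)}{N}.$$

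*Proof.* Let $B=16HV_{\max}$. Since $|r_{h,f}|\le2V_{\max}$ and $r^\star=r_{Q^\star}$, we have $|u_f|\le B$ for all $f\in\mathcal F$.

Index the $2H$ transitions of a pair $z$ by $t$. If transition $t$ is $(s,a,s')$ and occurs at step $h$, put

$$\ell_t=\frac{P_h(s'\mid s,a)}{P_h^\star(s'\mid s,a)},\qquad d_t=\mathrm{TV}\big(P_h(\cdot\mid s,a),P_h^\star(\cdot\mid s,a)\big),$$

and let $d_P(z)=\big(\frac1{2H}\sum_td_t^2\big)^{1/2}$. Define the score of $(P,f)$ as the weighted geometric mean

$$w_{P,f}(z)=\prod_{t=1}^{2H}\Big(\sqrt{\ell_t}\,\exp(d_t^2/2)\Big)^{\frac1{4H}}\cdot\Big(\exp\big(-u_f(z)^2/B^2\big)\Big)^{\frac12}.$$

*An inaccurate value function has a small mean score.* Fix $(P,f)$. By Lemma B.2, applied conditionally on $(s,a)$, each variable $\sqrt{\ell_t}\exp(d_t^2/2)$ has mean at most one. The exponents in $w_{P,f}$ sum to one, so AM–GM and (1) give

$$\mathbb E\,w_{P,f}\le\frac12+\frac12\,\mathbb E\exp(-u_f^2/B^2)\le1-\frac{\|u_f\|^2}{4B^2}.\tag{3}$$

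*The output has a large empirical score.* For all $P$ and $f$, Definition 1 gives the pointwise bound

$$|u_f^P-u_f|\le2V_{\max}\sum_td_t\le\tfrac B4\,d_P.$$

By Line 3, $\|u_{\hat f}^{\hat P}-\hat e\|_{\rm TJ}\le\|u_{Q^\star}^{\hat P}-\hat e\|_{\rm TJ}$. Since $u_{Q^\star}=0$, the triangle inequality yields $\|u_{\hat f}\|_{\rm TJ}\le\frac B2\|d_{\hat P}\|_{\rm TJ}+2\|\hat e\|_{\rm TJ}$, and hence

$$\|u_{\hat f}\|_{\rm TJ}^2\le\tfrac{B^2}2\|d_{\hat P}\|_{\rm TJ}^2+8\|\hat e\|_{\rm TJ}^2.$$

By Line 2 and Assumption 2, $\mathbb E_{\rm TJ}\sum_t\log\ell_t\ge0$ at $P=\hat P$. The transition error therefore cancels from the score:

$$\mathbb E_{\rm TJ}\log w_{\hat P,\hat f}=\frac{\mathbb E_{\rm TJ}\sum_t\log\ell_t}{8H}+\frac{\|d_{\hat P}\|_{\rm TJ}^2}{4}-\frac{\|u_{\hat f}\|_{\rm TJ}^2}{2B^2}\ \ge\ -\frac{4\|\hat e\|_{\rm TJ}^2}{B^2}.\tag{4}$$

Apply Lemma B.1 to the class $\mathcal P\times\mathcal F$ and evaluate at $(\hat P,\hat f)$. By (3) and (4),

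$$-\frac{4\|\hat e\|_{\rm TJ}^2}{B^2}\le-\frac{\|u_{\hat f}\|^2}{4B^2}+\frac{\log(|\mathcal P||\mathcal F|/\delta)}N.$$

Multiplying by $4B^2$ proves the claim. $\square$

**Lemma A.2** (Reward Error). *With probability at least $1-2\delta$,*

$$\|\hat e\|_{\rm TJ}^2\le\frac{16\kappa^2\log(|\mathcal R|/\delta)}M+\frac{\rho^2\log(1/\delta)}N.$$

*Proof.* We may assume $\rho>0$. Give $r\in\mathcal R$ the score

$$w_r(z,y)=\sqrt{\frac{p_r(y\mid z)}{p_{r^\star}(y\mid z)}}\,\exp\Big(\frac{e_r(z)^2}{4\kappa^2}\Big).$$

The mean value theorem gives $|e_r(z)|/\kappa\le\mathrm{TV}(p_r(\cdot\mid z),p_{r^\star}(\cdot\mid z))\le1$. By Lemma B.2 and (1),

$$\mathbb E\,w_r\le\mathbb E\exp\Big(-\frac{e_r^2}{4\kappa^2}\Big)\le1-\frac{\|e_r\|^2}{8\kappa^2}.$$

Line 1 and Assumption 1 give $\mathbb E_{\rm PF}\log w_{\hat r}\ge\|\hat e\|_{\rm PF}^2/(4\kappa^2)$. Thus, by Lemma B.1, with probability at least $1-\delta$,

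$$2\|\hat e\|_{\rm PF}^2+\|\hat e\|^2\le\alpha:=\frac{8\kappa^2\log(|\mathcal R|/\delta)}M.\tag{5}$$

Condition on the unordered multiset $S$ of labeled pairs, which determines $\hat r$, and suppose that (5) holds. By (1), the function $\varphi=\exp(\hat e^2/\rho^2)$ has mean at most $1+2\alpha/\rho^2$ under both $\mathbb E$ and $\mathbb E_{\rm PF}$.

Given $S$, the dataset $\mathcal D_{\rm TJ}$ consists of $N-K$ fresh pairs and $K$ pairs drawn uniformly without replacement from $S$. We compare the latter with independent draws, as in Hoeffding (1963). Maclaurin's inequality (Hardy et al., 1952, Theorem 52) states that, for $M$ positive numbers, the average product over $K$-element subsets is at most the $K$-th power of their mean. Hence

$$\mathbb E\Big[\prod_{z\in\mathcal D_{\rm TJ}}\varphi(z)\Bigm|S\Big]\le(\mathbb E_{\rm PF}\varphi)^K(\mathbb E\varphi)^{N-K}\le\exp(2N\alpha/\rho^2).$$

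The product equals $\exp(N\|\hat e\|_{\rm TJ}^2/\rho^2)$. By Markov's inequality, $\|\hat e\|_{\rm TJ}^2\le2\alpha+\rho^2\log(1/\delta)/N$ with conditional probability at least $1-\delta$. $\square$

## B SUPPORTING LEMMAS

Both lemmas are classical.

**Lemma B.1** (Cramér–Chernoff). *Let $Z,Z_1,\dots,Z_n$ be i.i.d., and let $\{w_g\}_{g\in\mathcal G}$ be a finite family of nonnegative integrable functions. With probability at least $1-\delta$, for all $g\in\mathcal G$,*

$$\frac1n\sum_{i=1}^n\log w_g(Z_i)\le\mathbb E\,w_g(Z)-1+\frac{\log(|\mathcal G|/\delta)}n,$$

*where $\log0=-\infty$.*

*Proof.* The product $\prod_iw_g(Z_i)$ has mean $(\mathbb Ew_g)^n\le\exp(n(\mathbb Ew_g-1))$. By Markov's inequality, it exceeds $|\mathcal G|/\delta$ times this bound with probability at most $\delta/|\mathcal G|$. Take a union bound and then logarithms. $\square$

**Lemma B.2** (Le Cam; see Tsybakov, 2009, Section 2.4). *For probability densities $p,q$ with $d=\mathrm{TV}(p,q)$, we have $\mathbb E_{x\sim p}\sqrt{q(x)/p(x)}\le\exp(-d^2/2)$.*

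*Proof.* By the Cauchy–Schwarz inequality,

$$\Big(\int\sqrt{pq}\Big)^2\le\int\min(p,q)\int\max(p,q)=(1-d)(1+d)\le\exp(-d^2).\qquad\square$$

## C ADDITIONAL REMARKS ON THE SETTING

This appendix explains our conventions and is not used in the proof.

**The Link Function.** The symmetry of $\Phi$ is what makes the reward loss of Kang & Oh (2026) a negative log-likelihood. They define $\kappa$ on $[-R_{\max},R_{\max}]$ and import their reward guarantee from Zhan et al. (2024). In that paper returns lie in $[0,R_{\max}]$, so the interval contains all return differences. Section 2 states this requirement directly.

**Ties and Dependence.** For independent datasets, any tie-breaking rule based on $\mathcal D_{\rm PF}$ is allowed, since we can condition on $\mathcal D_{\rm PF}$ instead of $S$. When $N\ge M$, both the tie-breaking and the dependence between the datasets may be arbitrary. Indeed, Lemma B.1 on $\mathcal D_{\rm TJ}$ with the scores $\exp(e_r^2/\kappa^2)$ gives

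$$\|\hat e\|_{\rm TJ}^2\le2\|\hat e\|^2+\frac{\kappa^2\log(|\mathcal R|/\delta)}N,$$

which by (5) is at most $17\kappa^2\log(|\mathcal R|/\delta)/M$.

**The Reward Scale.** The following example shows that the stated sample sizes need some relation between $\rho$ and $HV_{\max}$. Fix any constant $c\ge1$ and set

$$N=\lceil c\log(2/\delta)\rceil,\qquad L=N+1,\qquad\kappa=8L,\qquad M=\lceil c\kappa^2\log(2/\delta)\rceil.$$

Take $H=1$, three actions, $|\mathcal P|=1$, independent datasets, and $\Phi(x)=\frac12+x/\kappa$ on $[-2L,2L]$. With $p=1/(2M)$, let

$$\mu=(\tfrac12,\tfrac12-p,p),\qquad r^\star=(1,0,0),\qquad r'=(1,0,L),\qquad f=(0,1,1),$$

and let $\mathcal R=\{r^\star,r'\}$ and $\mathcal F=\{r^\star,f\}$. Assumptions 1–3 hold with $V_{\max}=1$ and $R_{\max}=\rho=L$, and $\mathcal C_\mu(\mathcal F)=1/\sqrt2$.

With probability $(1-p)^{2M-1}\ge1/e$, the third action occurs exactly once in $\mathcal D_{\rm PF}$. It then wins its comparison with probability at least $3/8$, which forces $\hat r=r'$. Independently, with probability $p$, the first pair of $\mathcal D_{\rm TJ}$ consists of the first and third actions. On this pair $u_fe_{r'}=2L$, while on every pair $u_fe_{r'}\ge0$ and $u_f^2\le4$. When all these events occur,

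$$\|u_f-\hat e\|_{\rm TJ}^2-\|\hat e\|_{\rm TJ}^2\le4-4L/N<0,$$

so PVO selects $f$ and has suboptimality $1$. This happens with probability at least $3/(16eM)$. Since $M=\mathcal O(\log^3(1/\delta))$ for fixed $c$, the failure probability exceeds $\delta$ for all sufficiently small $\delta$.
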